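# Maximal Gauge Symmetry of Multi-Head Attention from a Single Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

For generic weights, two multi-head attention layers compute the same function exactly when they differ by an element of $G_{\max}=(\mathrm{GL}(d_k)^h\times \mathrm{GL}(d_v)^h)\rtimes S_h$. We give a complete proof of this known theorem in about a page. We pad a two-token input with $m$ zero tokens and multiply one of the two tokens by $\log m$. As $m\to\infty$, each head becomes a threshold gate, and a rescaling leaves exactly one gate open. This matches the heads of the two layers without Lie algebras, rational interpolation, exponential polynomials, or any linear independence theorem. Only one of the layers needs to be generic, and the genericity conditions are sharp. The same limit handles causal masks, biases, and rotary position embeddings (RoPE).

## 1 Introduction

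The function computed by an attention layer does not determine its weights. A head uses its four matrices only through the products $W_QW_K^\top$ and $W_VW_O$, so an invertible matrix and its inverse can be inserted into either product. The heads can also be reordered. The main theorem of *Maximal Gauge Symmetry in Transformer Architectures* (Anonymous, Theorem 3.6), which we call the source paper, says that generically there is no other freedom.

The difficulty is that only the sum of the heads is observed. The source paper seeks inputs on which all attention matrices but one are nearly zero (its equation (29)). No such inputs exist, because a square row-stochastic matrix has Frobenius norm at least one. Other arguments leave all heads active and separate them afterwards, using rational functions (Kim & Kim, 2026) or exponential polynomials (Tran et al., 2026).

A head can be silenced, however, by letting it attend to zero tokens. Against $m$ zero tokens, a token of score $a\log m$ receives weight

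$$\frac{m^a}{m+m^a}\;\longrightarrow\; H(a):=\begin{cases}0,&a<1,\\ 1/2,&a=1,\\ 1,&a>1.\end{cases}\tag{1}$$

Scale that token so that one head has $a=1$ and all others have $a<1$. Then only that head survives in the limit.

**Contributions.** (1) **A short proof of maximality.** Appendix A proves the theorem from (1) and elementary algebra, and depends on no other section's results. (2) **The exact generic stratum.** We determine at which points of the source paper's stratum maximality holds, and show that continuous symmetries are gauge transformations on the whole stratum. (3) **Architectural variants.** A zero token looks the same at every position, so the RoPE case takes only a few more lines. We also treat biases and inputs of one fixed length.

## 2 Attention Architecture and Mathematical Framework

### 2.1 Multi-Head Attention

Tokens are row vectors in $\mathbb R^d$, where $d=d_{\text{model}}\ge d_k,d_v$. A point $\theta$ of the parameter space $\Theta$ consists of matrices $W_Q^{(i)},W_K^{(i)}\in\mathbb R^{d\times d_k}$, $W_V^{(i)}\in\mathbb R^{d\times d_v}$ and $W_{O,i}\in\mathbb R^{d_v\times d}$ for $i=1,\dots,h$. Put

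$$M_i=W_Q^{(i)}(W_K^{(i)})^\top/\sqrt{d_k},\qquad N_i=W_V^{(i)}W_{O,i}.$$

For $X\in\mathbb R^{n\times d}$, with the softmax taken along rows,

$$\mathrm{MHA}(X;\theta)=\sum_{i=1}^h \mathrm{softmax}(XM_iX^\top)\,XN_i .\tag{2}$$

Write $\theta'\sim\theta$ if the outputs agree on all inputs. Primes mark quantities belonging to $\theta'$. As in the source paper's proofs, the length $n$ may be chosen freely; Proposition 4.1 removes this freedom. We recover the weights from the last output row alone, so every result also holds under a causal mask.

### 2.2 Assumptions for Maximality

The source paper lists six assumptions. A1 excludes weight sharing, A2 sets $d=hd_v$, and A3 takes biases to be absent or covariant (see Corollary 4.2). A5 concerns LayerNorm, which lies outside the map (2). Table 1 gives the other two, together with the conditions we use.

| ID | Condition | Stratum |
|---|---|---|
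| A4 | Every $W_Q^{(i)},W_K^{(i)},W_V^{(i)}$ has full column rank | $\Theta_0$ and $\Theta_*$ |
| A6 | Every $[\,W_Q^{(i)}\;\;W_K^{(i)}\,]$ has rank $2d_k\le d$ | $\Theta_0$ |
| G1 | Every $W_{O,i}$ has full row rank | $\Theta_*$ |
| G2 | $M_1,\dots,M_h$ are pairwise distinct | $\Theta_*$ |

*Table 1: The source paper's stratum $\Theta_0$ is defined by A1–A6. The stratum $\Theta_*$ requires neither A2 nor A6.*

Both strata are nonempty and Zariski-open, hence dense and of full measure. G1 and G2 are missing from the source paper's list, although its proofs invoke independent output blocks (Lemma B.6) and heads in general position (Proposition A.1). Proposition 3.4 shows that they cannot be omitted.

## 3 Global Maximality

**Definition 3.1 (Gauge action).** An element $g\in G_{\max}$ consists of $\sigma\in S_h$ and matrices $A_j\in\mathrm{GL}(d_k)$, $C_j\in\mathrm{GL}(d_v)$ for $j=1,\dots,h$. Head $j$ of $g\theta$ is

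$$\big(W_Q^{(\sigma(j))}A_j,\;\; W_K^{(\sigma(j))}A_j^{-\top},\;\; W_V^{(\sigma(j))}C_j,\;\; C_j^{-1}W_{O,\sigma(j)}\big).$$

**Theorem 3.2 (Global maximality).** *Let $\theta\in\Theta_*$, and let $\theta'\in\Theta$ be arbitrary. Then $\theta'\sim\theta$ if and only if $\theta'=g\theta$ for some $g\in G_{\max}$. This $g$ is unique.*

*Proof sketch.* By (1), the function determines $\sum_i H(xM_iy^\top)\,yN_i$ for all tokens $x,y$. Subtract these sums for $\theta$ and $\theta'$, and collect the terms with equal $M$. If any term remained, a choice of $x,y$ would make it the only nonzero one. So the pairs $(M_i,N_i)$ agree up to order, and each product determines its factors up to an invertible matrix. *Full proof in Appendix A.*

The source paper also phrases maximality in terms of maps $\Theta_0\to\Theta_0$ (its Theorem B.8). There $g$ must be allowed to depend on $\theta$, since every map $\theta\mapsto g(\theta)\theta$ preserves the function. For continuous maps, A1–A6 suffice.

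**Corollary 3.3 (Maximality on all of $\Theta_0$).** *If $\phi:\Theta_0\to\Theta_0$ is continuous and $\phi(\theta)\sim\theta$ for all $\theta$, then $\phi(\theta)\in G_{\max}\theta$ for every $\theta\in\Theta_0$.* Proof in Appendix B.1.

**Proposition 3.4 (Sharpness).** *Let $h\ge2$. Every $\theta\in\Theta_0\setminus\Theta_*$ is equivalent to some $\theta'\in\Theta_0$ outside $G_{\max}\theta$.* Proof in Appendix B.2.

Thus, for $h\geq 2$, Theorem 3.2 proves the source paper's claim at every point of $\Theta_0$ where that claim is true.

## 4 Architectural Extensions

**Proposition 4.1 (Fixed context length).** *Theorem 3.2 remains true if $\sim$ means agreement on inputs of a single length $n\ge3$.* Proof in Appendix C.1.

**Corollary 4.2 (Biases).** *Suppose that two layers with biases compute the same function, and that the weights of one lie in $\Theta_*$. Then their weights differ by a unique $g\in G_{\max}$, and $b_Q'^{(j)}=b_Q^{(\sigma(j))}A_j$.* Proof in Appendix C.2.

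Under RoPE, the query and key at position $p$ are multiplied on the right by $R^p$ for a fixed $R\in\mathrm{SO}(d_k)$. A query token $x$ then gives a token $y$ lying $k$ places earlier the score $xM_i(k)y^\top$, where

$$M_i(k)=W_Q^{(i)}R^k(W_K^{(i)})^\top/\sqrt{d_k}.$$

Let $\mathcal C_{\mathrm{RoPE}}=\{A\in\mathrm{GL}(d_k):AR=RA\}$.

**Corollary 4.3 (RoPE).** *Let $\theta$ satisfy A4 and G1. Suppose, as holds generically, that each of the lists $(M_i(1))_i$, $(M_i(2))_i$ and $(N_i)_i$ has distinct entries. Then $\theta'$ defines the same RoPE layer as $\theta$ if and only if $\theta'=g\theta$ for some $g\in(\mathcal C_{\mathrm{RoPE}}^h\times\mathrm{GL}(d_v)^h)\rtimes S_h$.* Proof in Appendix C.3.

## 5 Related Work

Tran et al. (2025, Theorems 3.1 and 3.2) proved maximality for two generic layers that agree at all lengths. They first show that heads with distinct $M_i$ are independent, and then apply uniqueness of rank factorizations (Piziak & Odell, 1999). We keep that outline, and our contribution is the proof of its first step. The gauge formulation appears in the source paper and in Wang & Wang (2026). The description of a head by two products follows Elhage et al. (2021).

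The closest construction is that of Kim & Kim (2026). They repeat the query token $m$ times, subtract a one-token baseline, interpolate a rational function of $m$, and read the heads from its poles and residues. As we recall, Tran et al. (2025) also use long runs of one token. Our input replaces the baseline, the interpolation, and the partial fractions by one limit in which a single term remains.

Kim & Kim also merge heads with equal $M_i$, as we do, and prove that length three determines the merged heads. Ông & Bökman (2026) use the same merging at lengths $n\ge3$, and cite a generic identifiability result of Henry. We therefore claim no novelty for Proposition 4.1, whose proof uses Kim & Kim's input. Tran et al. (2026) settle the RoPE case by clearing denominators and analyzing exponential polynomials. Their distinctness condition is weaker than that of Corollary 4.3, but is imposed on both layers. These comparisons rest on the main texts of the four papers; we have not checked their appendices or Henry's paper.

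That scores of order $\log m$ are needed to compete with $m$ tokens is familiar from work on long contexts (Chiang & Cholak, 2022; Chen et al., 2025). Our zero tokens act as attention sinks in the sense of Xiao et al. (2024). We know of no earlier use of these effects to prove maximality.

## 6 Discussion and Conclusion

Maximality follows from one limit, a generic choice of two tokens, and a matrix identity. The source paper's plan of isolating a head works once the other heads have zero tokens to attend to. Like the theorem it proves, the argument concerns a single attention layer on unrestricted inputs. It does not address the source paper's separate claims about feed-forward blocks and stacks of layers.

## References

Anonymous. Maximal gauge symmetry in Transformer architectures. Manuscript under double-blind review.

S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

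D. Chiang and P. Cholak. Overcoming a theoretical limitation of self-attention. In *ACL*, 2022.

N. Elhage et al. A mathematical framework for transformer circuits. *Transformer Circuits Thread*, 2021.

S. Kim and I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.

T. Ông and G. Bökman. Inherent trade-offs when enforcing correct data symmetries in multi-head self-attention. arXiv:2608.30417, 2026.

R. Piziak and P. L. Odell. Full rank factorization of matrices. *Mathematics Magazine*, 72(3):193–201, 1999.

V.-H. Tran, T. N. Vo, A. Nguyen The, et al. Equivariant neural functional networks for transformers. In *ICLR*, 2025. arXiv:2410.04209.

V.-H. Tran, V. K. Bui, V.-H. Trinh, T. Lai Ngoc, and T. M. Nguyen. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. In *ICML*, 2026. arXiv:2606.17830.

H. Wang and K. Wang. Complete characterization of gauge symmetries in Transformer architectures. *PMLR*, 282:622–663, 2026.

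G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. In *ICLR*, 2024.

## A Complete Proof of Maximality

### A.1 Proof of Head Identifiability

**Lemma A.1 (Head isolation).** *If $\theta'\sim\theta$, then for every nonzero $M\in\mathbb R^{d\times d}$,*

$$D(M):=\sum_{i:\,M_i=M}N_i-\sum_{j:\,M'_j=M}N'_j=0 .$$

*Proof.* For tokens $x,y$ and $m\ge2$, let $X_m$ consist of $m$ zero rows, then $(\log m)\,y$, then $x$. Put $a_i=xM_iy^\top$ and $c_i=\exp(xM_ix^\top)$. By (2), the last output row satisfies

$$\frac{\mathrm{MHA}(X_m;\theta)_{\text{last}}}{\log m}=\sum_i\frac{m^{a_i}\,y+c_i\,x/\log m}{m+m^{a_i}+c_i}\,N_i\;\xrightarrow[m\to\infty]{}\;\sum_i H(a_i)\,yN_i .\tag{3}$$

Let $\mathcal S$ be the finite set of nonzero $M$ with $D(M)\neq0$. Subtracting the limits for $\theta$ and $\theta'$, and using $H(0)=0$, gives

$$\sum_{M\in\mathcal S}H(xMy^\top)\,yD(M)=0\qquad\text{for all }x,y.\tag{4}$$

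Suppose that $\mathcal S$ is nonempty. Choose $x,y$ so that, for $M\in\mathcal S$, the numbers $xMy^\top$ are distinct and nonzero and the vectors $yD(M)$ are nonzero. This only requires $(x,y)$ to avoid the zeros of finitely many nonzero polynomials, which is possible because their product is a nonzero polynomial.

Let $xM_*y^\top$ be one of these numbers with the largest absolute value, and divide $y$ by it. Now $xM_*y^\top=1$, and $xMy^\top<1$ for every other $M\in\mathcal S$. Equation (4) reads $\tfrac12\,yD(M_*)=0$, a contradiction. □

### A.2 Proof of Factorization

**Lemma A.2 (Rank factorization; standard).** *Let $U,U'\in\mathbb R^{p\times r}$ and $V,V'\in\mathbb R^{r\times q}$, where $U$ and $V$ have rank $r$. If $U'V'=UV$, then $U'=UA$ and $V'=A^{-1}V$ for a unique $A\in\mathrm{GL}(r)$.*

*Proof.* Choose $U^+,V^+$ with $U^+U=VV^+=I_r$. The only candidate is $A=U^+U'$. Since $A\,V'V^+=U^+UVV^+=I_r$, it is invertible, with $A^{-1}=V'V^+$. Multiplying $U'V'=UV$ on the right by $V^+$ gives $U'A^{-1}=U$. Multiplying it on the left by $U^+$ gives $AV'=V$. □

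### A.3 Proof of Theorem 3.2

*Invariance.* An element of $G_{\max}$ only permutes the pairs $(M_i,N_i)$, so it preserves (2).

*Maximality.* Let $\theta\in\Theta_*$ and $\theta'\sim\theta$. By A4 and G1, every $M_i$ and $N_i$ is nonzero. By G2, Lemma A.1 at $M=M_i$ says

$$\sum_{j:\,M'_j=M_i}N'_j=N_i\ne0 .$$

The $h$ disjoint sets $\{j:M'_j=M_i\}\subseteq\{1,\dots,h\}$ are therefore nonempty, so each has exactly one element. Hence there is a unique $\sigma\in S_h$ with

$$M'_j=M_{\sigma(j)},\qquad N'_j=N_{\sigma(j)}\qquad(j=1,\dots,h).\tag{5}$$

For $i=\sigma(j)$, apply Lemma A.2 to $(U,V)=(W_Q^{(i)},(W_K^{(i)})^\top)$ and to $(U,V)=(W_V^{(i)},W_{O,i})$. This gives unique $A_j$ and $C_j$ for which $\theta'=g\theta$. □

## B The Generic Stratum

### B.1 Proof of Corollary 3.3

Given $\theta\in\Theta_0$, take $\theta_\ell\to\theta$ with $\theta_\ell\in\Theta_0\cap\Theta_*$. Theorem 3.2 gives $\phi(\theta_\ell)=g_\ell\theta_\ell$. Pass to a subsequence on which the permutation $\sigma$ is constant. With $W^+=(W^\top W)^{-1}W^\top$, the matrices of $g_\ell$ are

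$$A_j=(W_Q^{(\sigma(j))})^+W_Q'^{(j)},\qquad C_j=(W_V^{(\sigma(j))})^+W_V'^{(j)},$$

evaluated at the pair $(\theta_\ell,\phi(\theta_\ell))$. They converge by A4 and the continuity of $\phi$. The limits satisfy $W_Q'^{(j)}=W_Q^{(\sigma(j))}A_j$ and $W_V'^{(j)}=W_V^{(\sigma(j))}C_j$ at $(\theta,\phi(\theta))$. They are invertible because $\phi(\theta)$ satisfies A4. Thus $g_\ell\to g\in G_{\max}$ and $\phi(\theta)=g\theta$. □

### B.2 Proof of Proposition 3.4

On one orbit, the matrix $N_i$ and the column space of $W_V^{(i)}$ each take at most $h$ values. Since $\Theta_0$ is open, it suffices to find a line of equivalent parameters through $\theta$ along which one of these two never repeats a value.

*G1 fails.* Take a row vector $z\neq0$ with $zW_{O,i}=0$. Since $d=hd_v>d_v$, some column vector $w$ lies outside the column space of $W_V^{(i)}$. Replacing $W_V^{(i)}$ by $W_V^{(i)}+\varepsilon wz$ preserves $N_i$, and hence the function. The new column space is $\{W_V^{(i)}u+\varepsilon(zu)w:u\in\mathbb R^{d_v}\}$. It is the graph of the functional $\varepsilon z$ over the old one, so it determines $\varepsilon$.

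*G1 holds and G2 fails.* Let $M_i=M_j$ with $i\ne j$. Replace $W_V^{(i)}$ by $W_V^{(i)}+\varepsilon W_V^{(j)}$, and $W_{O,j}$ by $W_{O,j}-\varepsilon W_{O,i}$. This preserves $N_i+N_j$, and hence the function. It changes $N_i$ by $\varepsilon W_V^{(j)}W_{O,i}$, and $W_V^{(j)}W_{O,i}\neq0$ by A4 and G1. □

## C Proofs for Architectural Extensions

### C.1 Proof of Proposition 4.1

Only Lemma A.1 needs a new proof. Put $c=n-1\ge2$, and take the input consisting of $x+ty$ followed by $c$ copies of $x$. With $a_i=xM_iy^\top$, its last output row is

$$\sum_i xN_i+t\sum_i\frac{e^{ta_i}}{c+e^{ta_i}}\,yN_i .$$

Setting $t=0$ shows that the first sum is the same for $\theta$ and $\theta'$. Writing $a_M=xMy^\top$, we obtain

$$\sum_M\frac{e^{ta_M}}{c+e^{ta_M}}\,yD(M)=0$$

for real $t\ne0$. By the identity theorem, this is an identity of meromorphic functions of $t$.

If $\mathcal S$ is nonempty, choose $x,y,M_*$ as in Lemma A.1. The term of $M_*$ has a pole at $t_0=\log c+\pi\sqrt{-1}$. Every other nonzero term, including any with $M=0$, has $a_M<1$. For these, $|e^{t_0a_M}|=c^{a_M}<c$, so they have no pole at $t_0$. This is a contradiction. □

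### C.2 Proof of Corollary 4.2

A key bias adds a constant to each row of scores, which the softmax ignores. Value and output biases add a constant vector to the output, which vanishes in the limit (3).

Append $b_Q^{(i)}$ to $W_Q^{(i)}$ as an extra row, so that $M_i\in\mathbb R^{(d+1)\times d}$. Then (3) holds with the query $x$ replaced by $(x,1)$ in $a_i$ and $c_i$. For $M\neq0$, the polynomial $(x,1)My^\top$ is nonzero, and the proof of Lemma A.1 rescales only $y$. The maximality argument of Appendix A therefore applies unchanged, and the extra row gives $b_Q'^{(j)}=b_Q^{(\sigma(j))}A_j$. □

Conversely, the covariant action $(b_Q,b_K,b_V)\mapsto(b_QA,\,b_KA^{-\top},\,b_VC)$ stipulated by A3 preserves every score and every head's contribution. So $G_{\max}$ is also the gauge group under the covariant alternative of A3.

### C.3 Proof of Corollary 4.3

If $A$ commutes with $R$, then $AR^kA^{-1}=R^k$ for every integer $k$. This gives invariance.

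For the converse, fix $k\in\{1,2\}$ and rearrange $X_m$ so that $(\log m)\,y$ lies $k$ places before the final token $x$. Zero tokens still have score zero, so (3) holds with $a_i=xM_i(k)y^\top$. Appendix A then yields (5) for the matrices $M_i(k)$, with a permutation $\sigma_k$. The $N_i$ are distinct, so $\sigma_1=\sigma_2$.

Fix a matched pair of heads and drop their indices. Lemma A.2 gives $C$ as before. Applied to the equation for $k=1$, it gives

$$W_Q'=W_QA,\qquad R\,W_K'^\top=A^{-1}R\,W_K^\top .$$

The equation for $k=2$ becomes $W_Q\,(ARA^{-1})\,RW_K^\top=W_Q\,R\,RW_K^\top$. Cancelling the full-rank factors $W_Q$ and $RW_K^\top$ gives $ARA^{-1}=R$. Hence $A\in\mathcal C_{\mathrm{RoPE}}$ and $W_K'=W_KA^{-\top}$. □
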